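# Delay-Oblivious Fusion Estimation with Dimensionality Reduction: The Bandwidth Price of Not Knowing the Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much extra bandwidth the sink nodes of a fusion system need when they compress their data without knowing the communication delay. Consider any square-integrable process, the mean-square error, and a delay common to all the data. It is proved that, for every $\kappa>1$, a single randomized causal encoder of information rate $\kappa R$ comes within the factor $1+18/(\kappa-1)$ of the best delay-aware encoder of rate $R$. This holds at every delay simultaneously, up to an arbitrarily small additive term. No factor below $1+1/(\kappa-1)$ is possible in general. For linear Gaussian plants, the guarantee is attained by a steady-state estimator in which each node uses a shared seed to send at most $\lceil 2\kappa R\rceil$ randomly selected real components of a transformed local estimate. The answer changes when $L\ge2$ links have separate unknown delays of at most $\bar d$. To stay within a fixed factor of delay-aware codes of a suitable fixed rate, a linear scheme then needs, in the worst case, $\Theta(\bar d^{\,L-1})$ components per node. Two examples illustrate the design.

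## I. Introduction

Multi-sensor fusion estimation is a basic tool for monitoring cyber-physical systems (CPSs). Sink nodes collect measurements of a physical process, preprocess them, and report to a fusion center (FC) over links that have limited bandwidth and introduce delays.

These two constraints interact. A packet that arrives after $d$ steps is useful only for predicting $d$ steps ahead, and the directions of the state that matter for this prediction change with $d$. The best compression therefore depends on the delay. Yet the delay is observed at the FC, after the compression has been done.

Chen, Ho, Hu and Yu [1] designed a stochastic dimensionality reduction estimator whose sink nodes operate without knowing the delay. Its selection probabilities must nevertheless satisfy delay-dependent stability conditions, and its distance from the best attainable error is not known. This paper addresses the underlying question: how well can compression work when it is designed without any knowledge of the delay?

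### A. Related Work

Optimal compression matrices for fusion without delays were studied in [4], [5], and random selection of components in [2]. Delays were included in [1], [3]. An earlier design, described in [1, Remark 1], compresses the $d$-step prediction and so needs $d$ at the sink node.

For a given delay, the best error of a rate-limited causal encoder is the subject of sequential rate-distortion theory, which goes back to Gorbunov and Pinsker [6]. Tanaka et al. [7] reduced the Gauss–Markov case to a convex program. Bounds for control loops with a channel delay are given in [8]. For independent copies of a scalar process, Khina et al. [9] showed that minimizing the present error also minimizes future errors. This fails for general vector plants (Theorem 3).

Related coding problems concern lookahead [10], side information that may be delayed [11], and near successive refinability [12]. For several sensors, Chiuso and Schenato [13] showed that the optimal estimate under packet losses cannot be reproduced exactly with limited bandwidth. None of these works bounds the loss of one encoder against the delay-aware optima at all delays for a general source.

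### B. Contributions

Two problems remain after the above work:

- It is not known whether one compression strategy can serve all delays. Running one optimal encoder per delay multiplies the bandwidth by the number of delays. Using the zero-delay encoder can multiply its error by $\|A^d\|_2^2$.
- It is not known whether separate delays on different links are harder to handle than a common delay.

The contributions are as follows.

- For any square-integrable process and a common delay, one encoder of information rate $\kappa R$ is within the factor $1+18/(\kappa-1)$ of all delay-aware encoders of rate $R$, up to an arbitrarily small additive term (Theorem 1). The constant does not depend on the dimension, the dynamics or the range of delays. The same theorem shows that, after a constant-factor increase in rate, the errors caused by delay and by bandwidth add up to constant factors instead of multiplying.
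- For linear Gaussian plants that can be tracked at rate $R$, these bounds are attained by a steady-state estimator of the type used in [1]. It uses a shared seed and at most $\lceil2\kappa R\rceil$ real components per node (Theorem 2). For one node there is a digital version using at most $7\kappa R$ nats per step on average.
- No factor below $1+1/(\kappa-1)$ is possible, even for diagonal plants (Theorem 3). Hence the worst-case rate factor needed for a relative loss $\epsilon\le1$ is $\Theta(1/\epsilon)$.
- For linear Gaussian plants with $L\ge2$ separate unknown delays in $\{0,\dots,\bar d\}$, the worst-case number of components per node is of order $\bar d^{\,L-1}$ (Theorem 4). Here $L$, the error factor and a suitable benchmark rate are fixed.

Section II formulates the problem. Section III treats the finite horizon, and Section IV gives the steady-state estimator and the converse results. Examples and conclusions follow in Sections V and VI.

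*Notations:* $|\cdot|$ is the Euclidean norm, and matrix inequalities are in the semidefinite order. For a sequence $y$, $y^t$ is its history up to time $t$. Mutual information $I(\cdot\,;\cdot)$, differential entropy $h(\cdot)$ and code lengths are in nats.

## II. Problem Formulation

### A. Dimensionality Reduction and Communication Delays

The plant and the measurements at the $L$ sink nodes are
$$x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t).\tag{1}$$
The noises are independent, zero-mean, white and Gaussian, with covariances $Q_w\ge0$ and $Q_{v_i}>0$. Let $C=\mathrm{col}\{C_i\}$ and $y=\mathrm{col}\{y_i\}$. It is assumed that $(A,Q_w^{1/2})$ is stabilizable and $(A,C)$ is detectable. Individual nodes need not be detectable.

Let $K=[K_1,\dots,K_L]$ and $P_c$ be the gain and the filtering error covariance of the steady-state centralized Kalman filter. Measurements start at $t=1$. We take $x(0)\sim\mathcal N(0,P_c)$, so that this filter has no transient.

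The centralized estimate $s(t)=\mathrm E[x(t)\mid y^t]$ is a sum of locally computable terms, as in [17]:
$$s(t)=\sum_{i=1}^Ls_i(t),\qquad s_i(t)=(I-KC)As_i(t-1)+K_iy_i(t),\quad s_i(0)=0.\tag{2}$$
It also satisfies
$$s(t)=As(t-1)+\varepsilon(t),\qquad s(0)=0,\tag{3}$$
where $\varepsilon(t)\sim\mathcal N(0,Q)$ is independent of $y^{t-1}$ and $Q=AP_cA^\top+Q_w-P_c$.

Any estimate $\hat x(t)$ computed from $y^t$ and independent randomness has mean-square error (MSE) $\mathrm{Tr}\,P_c+\mathrm E|s(t)-\hat x(t)|^2$. It therefore suffices to estimate $s$, and multiplicative guarantees for $s$ carry over to $x$.

The process $s$ stays in the reachable subspace of $(A,Q^{1/2})$. After projecting the $s_i$ orthogonally onto this subspace and choosing an orthonormal basis, we may assume that this pair is controllable, of dimension $n$. Put $W_d=\sum_{k<d}A^kQ(A^k)^\top$. Then $W_n>0$.

Let $T$ be invertible, and let $H(t)$ be i.i.d. diagonal $0$–$1$ matrices with at most $r$ ones. They are generated from a seed shared by the nodes and the FC. Node $i$ sends the components of $Ts_i(t)$ selected by $H(t)$. When all packets with time stamp $t$ are available, the FC computes
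$$\hat s(t)=T^{-1}\Big\{H(t)\sum_{i}Ts_i(t)+[I-H(t)]\,TA\hat s(t-1)\Big\},\qquad \hat s(0)=0.\tag{4}$$
Under a delay $d$, its output is
$$\hat x(t)=A^d\hat s(t-d).\tag{5}$$

**Remark 1.** As in [1], the received components overwrite a prediction. The differences are the matrix $T$, fusion by summation, and the fact that $d$ appears only in the output (5). Time-varying delays are covered if they are independent of the plant and the seed. At time $t$, one takes the least $d$ such that all packets stamped $t-d$ or earlier have arrived.

### B. Problem of Interest

The benchmark is the class of all causal encoders, and it is defined for an arbitrary source. Fix a horizon $N$, data $y=(y(1),\dots,y(N))$, and a square-integrable *target* $z=(z(1),\dots,z(N))$. No linearity, Gaussianity or stationarity is assumed. All random elements take values in standard Borel spaces.

An *encoder* is a sequence $c=(c(0),\dots,c(N))$ in which $c(t)$ is a function of $y^t$ and of an independent seed. The term $c(0)$ carries any randomness shared with the FC. The *rate* of $c$ is $I(y;c)/N$, and its error at delay $d$ is
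$$J_d(z;c)=\frac1N\sum_{t=1}^N\mathrm E\big|z(t)-\mathrm E[z(t)\mid c^{t-d}]\big|^2,\tag{6}$$
with $c^t=c(0)$ for $t\le0$.

A *description* $m$ is a function of all of $y$ and of an independent seed. Its error is
$$D(z;m)=\frac1N\sum_{t=1}^N\mathrm E\big|z(t)-\mathrm E[z(t)\mid m]\big|^2.$$

Three quantities will be compared:

- $J_d^*(R)$ is the infimum of $J_d(z;c)$ over encoders of rate at most $R$. This is the delay-aware optimum.
- $U_d=U_d(z)$ is (6) with $y$ in place of $c$. This is the error due to the delay alone.
- $D(R)$ is the infimum of $D(z;m)$ subject to $I(y;m)\le NR$. This is the error due to the bandwidth alone.

Clearly
$$\max\{U_d,\,D(R)\}\le J_d^*(R).\tag{7}$$

Two encoders with independent seeds can be run side by side. The rate of the pair is at most the sum of their rates, because they are conditionally independent given $y$. One can also choose between two encoders with a coin included in $c(0)$, which averages their rates and their errors.

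The problems are as follows.

1) Find one encoder of rate $\kappa R$ whose error is close to $J^*_d(R)$ for every $d$, and determine the best tradeoff with $\kappa$.

2) Attain this performance with the steady-state estimator (4)–(5), and determine what changes when the links have separate delays.

**Remark 2.** A prefix-free code with expected length $R$ per step has rate at most $R$. Thus $J_d^*(R)$ is a lower bound for all such codes, whether centralized or distributed. Conversely, information rates can be approached by actual codes up to an additive logarithmic term; see [22].

## III. Finite-Horizon Delay-Oblivious Encoding

Two lemmas precede the main result. The first converts a description, which may become available only at the end of the horizon, into an encoder that works at every delay.

**Lemma 1.** Let $R>0$. Let $z$ be a target and $m$ a random element with $I(y;m)\le NR$. For all $\kappa>1$ and $\theta,\delta>0$, there is an encoder $c$ of rate at most $\kappa R$, with seed independent of $(y,z,m)$, such that
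$$J_d(z;c)-U_d(z)\le\frac{(1+\theta)U_d(z)+\kappa(1+1/\theta)D(z;m)}{\kappa-1}+\delta\qquad\text{for all }d\ge0.\tag{8}$$

*Proof:* Given in Appendix A.1.

The second lemma selects a few members from a family of encoders indexed by the delay.

**Lemma 2.** Let $D,k>0$, and let $\tilde z$ be a target with $N^{-1}\sum_t\mathrm E|\tilde z(t)|^2\le D$. Let $c,c_0,\dots,c_{N-1}$ be encoders. Write $c[S]$ for $c$ run together with all $c_d$, $d\in S$. Then there are sets $S_{N-1}\subseteq\dots\subseteq S_0$ with $|S_0|\le k$ such that
$$J_d(\tilde z;c[S_d])-J_d(\tilde z;c[S_d\cup\{d\}])\le D/k\qquad(0\le d<N).\tag{9}$$

*Proof:* Given in Appendix A.2.

**Theorem 1.** For any data and any square-integrable target, let $R>0$, $\kappa>1$ and $\delta>0$.

(a) There is an encoder $c$ of rate at most $\kappa R$ such that
$$J_d(z;c)\le\Big(1+\frac{18}{\kappa-1}\Big)J_d^*(R)+\delta\qquad\text{for all }d\ge0.\tag{10}$$

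(b) For every $\theta>0$, there is an encoder $c$ of rate at most $\kappa R$ such that
$$J_d(z;c)\le\frac{\kappa+\theta}{\kappa-1}\,U_d+\frac{\kappa(1+1/\theta)}{\kappa-1}\,D(R)+\delta\qquad\text{for all }d\ge0.\tag{11}$$

*Proof:* Given in Appendix A.3.

**Remark 3.** For $\kappa=4$ and $\theta=2$, (7) and (11) give
$$J_d^*(R)\ge\tfrac12\,[U_d+D(R)],\qquad J_d^*(4R)\le2\,[U_d+D(R)].$$
Up to these constants, the effects of delay and bandwidth can be evaluated separately and added. The compression error need not be amplified by the dynamics over the delay.

**Remark 4.** The benchmark cannot be replaced by encoders that send a given number of exact real values. Let $z(t)=\sum_{j=0}^{k-1}\Gamma^jy_j(t-j)$, where the $y_j$ are independent standard Gaussian white noises and $\Gamma>1$.

An encoder that knows $d$ attains $U_d\le\Gamma^{2d}/(\Gamma^2-1)$ with one real number per step. A linear encoder that sends fewer than $k$ numbers per step leaves a total variance of at least one in $y(t)$ at time $t$, even given $y^{t-1}$. Its long-run error is therefore at least $\Gamma^{2d}/k$ for some $d<k$. The ratio is unbounded as $\Gamma\to\infty$.

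## IV. Steady-State Fusion Estimation and Its Limits

### A. Steady-State Estimator Design

We return to the plant (1), with target $z=s$. Let $\bar J_d^*(R)$ and $\bar D(R)$ be the upper limits of $J_d^*(R)$ and $D(R)$ as $N\to\infty$. Let $\bar U_d=\mathrm{Tr}\,W_d$, so that $U_d\le\bar U_d$. For $P>0$, define
$$P^-=APA^\top+Q,\qquad \phi(P)=\frac12\ln\frac{\det P^-}{\det P},\qquad \bar J_d(P)=\mathrm{Tr}\big(A^dP(A^d)^\top\big)+\bar U_d.$$
Let $\mathcal P=\{P>0:P\le P^-\}$.

The next lemma is essentially the stationary representation in [7]. A proof is included because $Q$ may be singular and all delays must be handled together.

**Lemma 3.** The function $\phi$ is convex and nonincreasing. Moreover:

(i) For $P\in\mathcal P$ and every $N$, some encoder of rate at most $\phi(P)$ has $J_d\le\bar J_d(P)$ for all $d$.

(ii) For each $N$, let $c_N$ be an encoder of rate at most $R+o(1)$, and suppose $\limsup_NJ_0(s;c_N)<\infty$. Then some $P\in\mathcal P$ satisfies $\phi(P)\le R$ and $\bar J_d(P)\le\limsup_NJ_d(s;c_N)$ for all $d$.

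*Proof:* Given in Appendix A.4.

Since $J_0\le J_d$, it follows that
$$\bar J_d^*(R)=\min\{\bar J_d(P):P\in\mathcal P,\ \phi(P)\le R\},\tag{12}$$
with the value $\infty$ if the set is empty.

Every $P\in\mathcal P$ can be realized by random selection. Choose $T$ such that
$$TP^-T^\top=I,\qquad TPT^\top=\mathrm{diag}\{1-\gamma_1,\dots,1-\gamma_n\},\qquad 0\le\gamma_\ell<1.\tag{13}$$

**Lemma 4.** Let $P\in\mathcal P$, and let $r\ge2\phi(P)$ be a positive integer.

(i) There is a law for $H(t)$, with at most $r$ ones and mean $\mathrm{diag}\{\gamma_\ell\}$, under which the error covariance of (4) is at most $P$ at all times. It converges geometrically to $P$ from any initial value.

(ii) If $L=1$, a quantized version keeps the error covariance at most $P$. It uses shared dither and prefix-free codewords of expected length at most $7\phi(P)$ per step.

*Proof:* Given in Appendix A.5.

**Theorem 2.** For the plant (1), let $R>0$ satisfy $\bar J_0^*(R)<\infty$, and let $\kappa>1$. There is $P\in\mathcal P$ with $\phi(P)\le\kappa R$ and
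$$\bar J_d(P)\le\Big(1+\frac{18}{\kappa-1}\Big)\bar J_d^*(R)\qquad\text{for all }d\ge0.\tag{14}$$
For each $\theta>0$, there is also $P\in\mathcal P$ with $\phi(P)\le\kappa R$ and
$$\bar J_d(P)\le\frac{\kappa+\theta}{\kappa-1}\,\bar U_d+\frac{\kappa(1+1/\theta)}{\kappa-1}\,\bar D(R)\qquad\text{for all }d\ge0.\tag{15}$$
In either case, the estimator (4)–(5) has MSE at most $\mathrm{Tr}\,P_c+\bar J_d(P)$ at every common delay $d$. Each node sends at most $\lceil2\kappa R\rceil$ components per step. For $L=1$, an expected $7\kappa R$ nats per step suffice instead.

*Proof:* For each $N$, apply Theorem 1 with $\delta=1/N$. The resulting encoders have $\limsup_N J_0<\infty$, since $\bar D(R)\le\bar J_0^*(R)<\infty$. Lemma 3(ii) gives $P$, and Lemma 4 realizes it. The error of (5) as an estimate of $s(t)$ is $A^d[s(t-d)-\hat s(t-d)]$ plus an independent term of covariance $W_d$. ∎

For a finite range of delays, the design reduces to convex programming.

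**Algorithm 1** (given $R$, $\kappa$ and the delays $0,\dots,\bar d$)

1. Compute each $\bar J_d^*(R)$ from (12).
2. Minimize $\lambda$ over $P\in\mathcal P$, subject to $\phi(P)\le\kappa R$ and $\bar J_d(P)\le\lambda\bar J_d^*(R)$ for $d\le\bar d$.
3. Obtain $T$ and the selection probabilities $\gamma_\ell$ from (13).
4. At each sink node, update (2) and send the selected components of $Ts_i(t)$.
5. At the FC, update (4) and output (5).

Steps 1–3 are performed off-line. By Theorem 2, the optimal $\lambda$ is at most $1+18/(\kappa-1)$, whatever $\bar d$ is.

### B. Necessity of the Extra Bandwidth

**Theorem 3.** Let $R>0$, $\kappa\ge1$, $\beta\ge0$ and $1\le\lambda<\kappa/(\kappa-1)$, where the last ratio is $\infty$ for $\kappa=1$. There is a plant (1) with $L=1$, diagonal $A$ and $\bar J_0^*(R)<\infty$ that has the following property. For every sequence of encoders $c_N$ of rate at most $\kappa R$, some delay $d$ satisfies
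$$\limsup_{N}J_d(s;c_N)>\lambda\big[\bar J_d^*(R)+\mathrm{Tr}\,P_c\big]+\beta\bar D(R).\tag{16}$$

*Proof:* Given in Appendix A.6.

**Remark 5.** The best universal factor thus lies between $1+1/(\kappa-1)$ and $1+18/(\kappa-1)$ for every $\kappa>1$. With no extra rate, it is infinite. Since $\bar J_d^*(R)\ge\bar U_d$, the limiting coefficient $\kappa/(\kappa-1)$ of $\bar U_d$ in (15), as $\theta\to0$, is exactly optimal.

### C. Separate Unknown Delays

Now let link $i$ have a constant delay $d_i$, with $\mathbf d=(d_1,\dots,d_L)\in\{0,\dots,\bar d\}^L$. The FC knows $\mathbf d$.

In a *distributed code*, node $i$ sends at time $t$ a prefix-free codeword determined by $y_i^t$ and a shared seed. In a *linear scheme*, it sends real linear functions of $y_i^t$ whose coefficients depend only on $t$ and the seed. Lengths and errors are upper limits of time averages.

Let $E_{\mathbf d}^*(R)$ be the infimum of the MSE of $x$ over distributed codes that are designed for $\mathbf d$ and have total expected length at most $R$ per step. Consider a code or scheme whose nodes do not know $\mathbf d$. Call it *$\lambda$-competitive at rate $R$* if its MSE is at most $\lambda E^*_{\mathbf d}(R)$ for every $\mathbf d$.

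**Theorem 4.**

(a) For every plant (1), $R>0$ and $\kappa>1$, some steady-state linear scheme is $\big(1+18/(\kappa-1)\big)$-competitive at rate $R$. Each node sends at most
$$\big[(\bar d+1)^L-\bar d^{\,L}\big]\,\lceil2\kappa R\rceil$$
components per step. If the nodes know the differences $d_i-d_j$, then $\lceil2\kappa R\rceil$ components suffice.

(b) For $L\ge2$ and $\lambda\ge1$, there is $R_0=R_0(L,\lambda)$ with the following property. Let $\bar d\ge1$ and $M=\binom{\bar d+L-1}{L-1}$. For some stable plant (1), being $\lambda$-competitive at rate $R_0$ forces every node to send at least $M/(4\lambda L)$ components per step in a linear scheme. In a distributed code, every node must send at least $M/(8\lambda L)$ nats per step.

*Proof:* Given in Appendix A.7.

For fixed $L$, $\lambda>1$ and $R=R_0$, both component counts are of order $\bar d^{\,L-1}$. Ignorance of a common shift of the delays costs a constant factor. In the worst case, each of the $L-1$ unknown differences costs a factor of order $\bar d$.

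## V. Numerical Examples

**Example 1:** In (3), let
$$A=\begin{bmatrix}0&0\\100/\eta&0\end{bmatrix},\qquad Q=\mathrm{diag}\{\eta^2,1\}.$$
The first component is a small precursor of the second. By symmetry and convexity, it suffices to take $P=\mathrm{diag}\{\eta^2p_1,p_2\}$, with $p_1\le1$ and $p_2\le1+10^4p_1$. Then $e^{2\phi}=(10^4+1/p_1)/p_2$.

As $\eta\to0$, we get $\bar J_0=p_2$ and $\bar J_1=1+10^4p_1$. For $d\ge2$, all designs have the same error. With $e^{2R}=10^6$, the values are as follows.

| Design | $p_1$ | $p_2$ | $\phi/R$ | $\bar J_0$ | $\bar J_1$ |
|---|---|---|---|---|---|
| Optimal for $d=0$ | $1$ | $0.010001$ | $1$ | $0.010001$ | $10001$ |
| Optimal for $d=1$ | $10^{-6}$ | $1.01$ | $1$ | $1.01$ | $1.01$ |
| Delay-oblivious | $10^{-4}$ | $0.01$ | $1.050$ | $0.01$ | $2$ |
| Delay-oblivious | $10^{-6}$ | $0.01$ | $1.334$ | $0.01$ | $1.01$ |

Each delay-aware design loses a factor of more than 100 at the other delay. About a third more rate removes the loss entirely.

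**Example 2:** The first example of [1] has
$$A=\begin{bmatrix}1.25&0\\1&1.1\end{bmatrix},\qquad C=[0\ \ 1].$$
One component is sent per step, the first with probability $\gamma$.

The error recursion of the compensator in [1] has the triangular transition matrix $A^d[I-H(t)]A$. Its mean-square stability requires $(1-\gamma)1.25^{2d+2}<1$ and $\gamma\,1.1^{2d+2}<1$. No $\gamma$ satisfies both for $d\ge2$, because $1.25^{-6}+1.1^{-6}<0.83$.

For (4)–(5), let $X>0$ solve $AXA^\top=X+Q$, and take $P=X/(\kappa-1)$. Since $Q$ has rank one and $(\det A)^2=1.890625$,
$$e^{2\phi(P)}=1+0.890625\,\kappa,\qquad \bar J_d(P)=\frac{\kappa\,\bar U_d+\mathrm{Tr}\,X}{\kappa-1}.$$
For $\kappa=2$, (13) gives $\gamma_1\approx0.640$ and $\gamma_2=0$. One fixed linear combination of the local estimate, sent in 64% of the steps, gives $\bar J_d=2\bar U_d+\mathrm{Tr}\,X$ at every delay.

## VI. Conclusions

Under the MSE criterion, an encoder can do without knowledge of a common delay at the cost of a constant factor in information rate. With rate factor $\kappa$, the worst-case relative loss is of order $1/(\kappa-1)$. For linear Gaussian plants, a steady-state dimensionality reduction estimator attains the same error bound. Separate unknown delays cost a factor of order $\bar d^{\,L-1}$ in the worst case.

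Two questions remain open. One is the exact constant between 1 and 18. The other is whether the upper bounds for several nodes, proved here for real-valued components, also hold for distributed digital codes.

## Appendix

### A.1: The proof of Lemma 1

We use Duncan's theorem [14], whose application to causal rate distortion goes back to Bucy [15]. Let $\xi$ be a vector process with $\mathrm E\int_0^N|\xi|^2<\infty$, independent of a standard Brownian motion $B$. Let $Y(\sigma)=\int_0^\sigma\xi+B(\sigma)$. Then
$$I(\xi;Y)=\frac12\,\mathrm E\int_0^N\big|\xi(\sigma)-\mathrm E[\xi(\sigma)\mid Y^\sigma]\big|^2\,d\sigma.\tag{17}$$

For $d\ge N$, we have $J_d=U_d$, so only $d<N$ matters. Put $\xi_d(t)=\mathrm E[z(t+d)\mid y^t]$. By orthogonality, every encoder has excess error
$$e_d(c):=J_d(z;c)-U_d=\frac1N\sum_{t=1}^{N-d}\mathrm E\big|\xi_d(t)-\mathrm E[\xi_d(t)\mid c^t]\big|^2.\tag{18}$$
Let $\tau_d>0$ be the right side of (8) with $\delta/2$ in place of $\delta$.

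*Step 1: a weighted sum of errors.* Fix weights $\omega_d\ge0$ with $\sum_d\omega_d\tau_d=2\kappa R$. For $\sigma\in(t-1,t]$, define
$$\xi(\sigma)=\mathrm{col}_d\{\sqrt{\omega_d}\,\xi_d(t)\},\qquad \zeta(\sigma)=\mathrm{col}_d\{\sqrt{\omega_d}\,z(t+d)\},$$
where blocks with $t+d>N$ are zero. Take $B$ independent of $(y,z,m)$, and let $c(t)$ be the path of $Y$ on $[t-1,t]$. This defines an encoder.

Use the inner product $\langle f,g\rangle=N^{-1}\mathrm E\int_0^Nf^\top g$, and set
$$b(\sigma)=\xi(\sigma)-\mathrm E[\xi(\sigma)\mid Y^\sigma],\qquad b'(\sigma)=\xi(\sigma)-\mathrm E[\xi(\sigma)\mid Y^\sigma,m],\qquad u=\zeta-\xi.$$
By (17), the rate of $c$ is $\|b\|^2/2$. Since $c^t$ determines $Y^\sigma$ for $\sigma\le t$, (18) gives
$$\sum_d\omega_de_d(c)\le\|b\|^2.\tag{19}$$

Now apply (17) conditionally on $m$. Both $m-\xi-Y$ and $m-y-Y$ are Markov chains, so
$$\|b\|^2-\|b'\|^2=\frac2N\big[I(\xi;Y)-I(\xi;Y\mid m)\big]=\frac2NI(m;Y)\le2R.\tag{20}$$

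We claim that $\|b\|^2\le2\kappa R$. Suppose not. By (20), the number $\alpha=1-\|b'\|^2/\|b\|^2$ lies in $[0,1/\kappa)$. In particular, $\|b'\|>0$.

The variable $b'(\sigma)$ is orthogonal to all square-integrable functions of $(Y^\sigma,m)$. Hence $\langle b',b\rangle=\|b'\|^2$, and
$$\|b'\|^2=\langle b',\xi\rangle=\langle b',\zeta-\mathrm E[\zeta\mid m]\rangle-\langle b',u\rangle.\tag{21}$$

For $\sigma\in(t-1,t]$, the variable $b(\sigma)$ is a function of $(y^t,B)$, and $\mathrm E[u(\sigma)\mid y^t,B]=0$. Thus $\langle b,u\rangle=0$, which gives
$$|\langle b',u\rangle|=|\langle b'-(1-\alpha)b,u\rangle|\le\sqrt\alpha\,\|b'\|\,\|u\|.$$
Here we used $\|b'-(1-\alpha)b\|^2=\alpha\|b'\|^2$. Substituting in (21) and dividing by $\|b'\|$ yields
$$\sqrt{1-1/\kappa}\;\|b\|\le\|b'\|\le\|\zeta-\mathrm E[\zeta\mid m]\|+\|u\|/\sqrt\kappa.$$

By definition, $\|\zeta-\mathrm E[\zeta\mid m]\|^2\le D(z;m)\sum_d\omega_d$ and $\|u\|^2\le\sum_d\omega_dU_d$. The inequality $(p+q)^2\le(1+1/\theta)p^2+(1+\theta)q^2$ now gives
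$$\|b\|^2\le\sum_d\omega_d\tau_d=2\kappa R,$$
a contradiction. This proves the claim.

Therefore $c$ has rate at most $\kappa R$ and, by (19),
$$\sum_d\omega_de_d(c)\le\sum_d\omega_d\tau_d.\tag{22}$$

*Step 2: all delays at once.* By time sharing, the vectors $(e_d(c))_{d<N}$ of encoders of rate at most $\kappa R$ form a convex set. Suppose that it misses the open convex set $\{e:e_d<\tau_d+\delta/2\text{ for all }d\}$.

A separating hyperplane then gives a nonzero $\omega\ge0$ such that $\sum_d\omega_de_d(c)\ge\sum_d\omega_d(\tau_d+\delta/2)$ for all these encoders. After rescaling $\omega$, this contradicts (22). ∎

### A.2: The proof of Lemma 2

This is an energy-increment argument of the kind used for weak regularity [16]. Put $S_N=\emptyset$, and process $d=N-1,\dots,0$. Take $S_d=S_{d+1}$ if this choice satisfies (9). Otherwise take $S_d=S_{d+1}\cup\{d\}$, which makes the left side of (9) zero.

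The numbers $V_d=J_d(\tilde z;c[S_d])$ lie in $[0,D]$. Neither a shorter delay nor an additional encoder increases the error, so
$$V_d\le J_d(\tilde z;c[S_{d+1}])\le V_{d+1}.$$
The first gap exceeds $D/k$ whenever an index is added. Hence at most $k$ indices are added. ∎

### A.3: The proof of Theorem 1

Part (b) is Lemma 1 applied to a nearly optimal description.

For (a), fix $\eta>0$, and put $D=D(R)+\eta$ and $j_d=J_d^*(R)+\eta$. Choose a description $m$ with $I(y;m)\le NR$ and $D(z;m)\le D$. For each $d<N$, choose an encoder $c_d$ of rate at most $R$ with $J_d(z;c_d)\le j_d$. All seeds are independent.

Split the target as
$$z=\hat z+\tilde z,\qquad \hat z(t)=\mathrm E[z(t)\mid m].$$
The average second moment of $\tilde z$ is at most $D$. The map $z\mapsto\sqrt{U_d(z)}$ is a seminorm, so (7) gives
$$U_d(\hat z)\le\big(\sqrt{U_d(z)}+\sqrt D\big)^2<4j_d.$$

Also $D(\hat z;m)=0$. Apply Lemma 1 to $\hat z$, with $(\kappa+1)/2$ in place of $\kappa$ and with its parameters $\theta,\delta$ small enough. This gives an encoder $c$ of rate at most $(\kappa+1)R/2$ such that
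$$J_d(\hat z;c)-U_d(\hat z)\le\frac{8j_d}{\kappa-1}\qquad(d<N).\tag{23}$$

Next apply Lemma 2 to $\tilde z$ with $k=(\kappa-1)/2$. The encoder $c[S_0]$ has rate at most $(\kappa+1)R/2+kR=\kappa R$.

Fix $d<N$. For any target $f$, let
$$G(f)=J_d(f;c[S_d])-J_d(f;c[S_d\cup\{d\}]).$$
This is the mean-square distance between two nested conditional expectations of $f$, averaged over time. Hence $\sqrt G$ is a seminorm.

Both terms defining $G(\hat z)$ lie between $U_d(\hat z)$ and $J_d(\hat z;c)$. So (23) gives $G(\hat z)\le8j_d/(\kappa-1)$. By (9) and $D\le j_d$, we have $G(\tilde z)\le2j_d/(\kappa-1)$. Therefore
$$G(z)\le\frac{(\sqrt8+\sqrt2)^2j_d}{\kappa-1}=\frac{18j_d}{\kappa-1}.$$
It follows that
$$J_d(z;c[S_0])\le J_d(z;c[S_d])\le J_d(z;c_d)+G(z)\le\Big(1+\frac{18}{\kappa-1}\Big)j_d.$$
For $d\ge N$, all encoders have the same error. Taking $\eta$ small proves (10). ∎

### A.4: The proof of Lemma 3

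Controllability gives $P^->0$ whenever $P>0$. With $Q_\eta=Q+\eta I$, the value $\phi(P)$ is the limit as $\eta\downarrow0$ of
$$\tfrac12\ln\det Q_\eta-\tfrac12\ln\det\big[(P^{-1}+A^\top Q_\eta^{-1}A)^{-1}\big].$$
The matrix in square brackets is concave and nondecreasing in $P$. Hence $\phi$ is convex and nonincreasing.

(i) Put $G=P^{-1}-(P^-)^{-1}\ge0$. Let $c(t)$ be $G^{1/2}s(t)$ plus standard Gaussian white noise. The Kalman covariance recursion is monotone, starts at zero and has the fixed point $P$, so it stays below $P$. Each step therefore carries information at most $\frac12\ln\det(I+GP^-)=\phi(P)$, and $J_d\le\bar J_d(P)$.

(ii) Fix $N$, write $c=c_N$, and let $N'=N-\lfloor\sqrt N\rfloor$. Let $P_t$ be the error covariance of $\hat s(t)=\mathrm E[s(t)\mid c^t]$. Then $P_0=0$ and $P_t\le AP_{t-1}A^\top+Q$.

For $t\ge n$, the Gaussian vector $s(t)$ is nondegenerate and $I(s(t);c)<\infty$. Thus $h_t=h(s(t)\mid c^t)$ and $h_t^+=h(s(t+1)\mid c^t)$ are finite, and $P_t>0$.

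The quantity $\frac12\ln\det(2\pi eP_t)-h_t$ is the mean relative entropy of the conditional law of $s(t)$ with respect to $\mathcal N(\hat s(t),P_t)$. Passing both laws through (3) cannot increase it. This gives $h_t^+-h_t\ge\phi(P_t)$. By the chain rule,
$$I(y;c)\ge h(s(n))-h_n+\sum_{t=n}^{N'-1}(h_t^+-h_{t+1})\ge h(s(n))-h_{N'}+\sum_{t=n}^{N'-1}\phi(P_t).$$
Since $\mathrm{Tr}\,P_{N'}\le NJ_0=O(N)$, we have $h_{N'}\le O(\ln N)$.

Put $\Pi_N=(N'-n)^{-1}\sum_{t=1}^{N'-1}P_t$. This sequence is bounded. Convexity and monotonicity of $\phi$, together with the recursion for $P_t$, give
$$\phi(\Pi_N)\le R+o(1),\qquad \Pi_N\le A\Pi_NA^\top+(1+o(1))Q.\tag{24}$$

For large $N$, the eigenvalues of $\Pi_N^{-1}\Pi_N^-$ are therefore at least $1/2$, and their product is at most $e^{2R+1}$. Each is then at most $\Gamma=2^ne^{2R+1}$. Iterating $\Pi_N\ge\Gamma^{-1}(A\Pi_NA^\top+Q)$ gives $\Pi_N\ge\Gamma^{-n}W_n>0$.

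By (24), any limit point $P$ of $\Pi_N$ lies in $\mathcal P$ and has $\phi(P)\le R$. Finally, $NJ_d(s;c_N)\ge(N'-n)\bar J_d(\Pi_N)$ whenever $d\le\sqrt N$. Passing to the limit proves the error bound for every $d$. ∎

### A.5: The proof of Lemma 4

Put $\phi_\ell=-\frac12\ln(1-\gamma_\ell)$, so that $\phi(P)=\sum_\ell\phi_\ell$. We have $\gamma_\ell\le2\phi_\ell$, with strict inequality unless $\gamma_\ell=0$. Hence $\sum_\ell\gamma_\ell<r$.

(i) For small $\eta>0$, the vector $\gamma/(1-\eta)$ lies in $\{p\in[0,1]^n:\sum_\ell p_\ell\le r\}$. The vertices of this polytope are $0$–$1$ vectors. So there is a law with the required mean and $\mathrm{Prob}\{H=0\}\ge\eta$.

Let $F=T^{-1}(I-H)T$ and $\mathcal M(X)=\mathrm E[FXF^\top]$. The error covariance of (4) obeys
$$\Xi(t)=\mathcal M\big(A\Xi(t-1)A^\top+Q\big).$$
By (13), $\mathcal M(P^-)=P$. Thus $P$ is a fixed point, and monotonicity gives $\Xi(t)\le P$ when $\Xi(0)=0$.

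The positive linear map $\mathcal L(X)=A\mathcal M(X)A^\top$ satisfies $\mathcal L(P^-)=P^--Q$. It also satisfies $\mathcal L(X)\ge\eta AXA^\top$ for $X\ge0$. Therefore
$$\mathcal L^n(P^-)=P^--\sum_{k<n}\mathcal L^k(Q)\le P^--\eta^nW_n<P^-.$$
Its spectral radius is less than one, which proves geometric convergence.

(ii) A single node can reproduce $\hat s$, and hence can compute $g=T[s(t)-A\hat s(t-1)]$. Component $\ell$ is selected with probability $\pi_\ell=\min\{1,2\gamma_\ell\}$. For $\gamma_\ell>0$, put $\nu_\ell=\pi_\ell/\gamma_\ell-1$.

A selected component is quantized with step $\Delta_\ell=\sqrt{12\nu_\ell}$ and independent subtractive uniform dither. The FC obtains $g_\ell$ plus independent zero-mean noise of variance $\nu_\ell$ [18]. It multiplies this by $1/(1+\nu_\ell)$ and adds the result to component $\ell$ of $TA\hat s(t-1)$.

The map from $\mathrm E[gg^\top]$ to the transformed error covariance is monotone. It sends $I$ to
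$$\mathrm{diag}\{1-\pi_\ell/(1+\nu_\ell)\}=\mathrm{diag}\{1-\gamma_\ell\}.$$
By induction, $\mathrm E[gg^\top]\le I$ and $\Xi(t)\le P$ at all times.

The quantizer index $k$ is an unbiased rounding of $g_\ell/\Delta_\ell$ to an adjacent integer, so $\mathrm E|k|\le1/\Delta_\ell$. The Elias gamma code [19] represents it with at most $\ln2+2\ln(1+2|k|)$ nats. By the Jensen and Cauchy–Schwarz inequalities, the expected length for component $\ell$ is at most
$$\pi_\ell\big[\ln(8/3)+\ln(1+1/\nu_\ell)\big].$$
If $\gamma_\ell\le1/2$, this equals $2\gamma_\ell\ln(16/3)\le7\phi_\ell$. Otherwise it equals $\ln(8/3)+2\phi_\ell\le5\phi_\ell$. ∎

### A.6: The proof of Theorem 3

The parameters $\eta>0$, $n$ and $\mu$ will be chosen in this order. Put $b=R/[n(1+2\eta)]$, and take distinct $b_1,\dots,b_n\in[b,(1+\eta)b)$. Define
$$A=\mathrm{diag}\{e^{b_j}\},\qquad Q=\mathrm{diag}\{q_j\},\qquad q_j=e^{-\mu b_j^2},\qquad d_j=\lceil\mu b_j\rceil.$$
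This $Q$ arises from (1) with $C=I$ and a suitable diagonal $Q_w=Q_v$, because each scalar filter is homogeneous in its noise level. Then $P_c\le Q_v=Q_w\le Q\le I$.

Averaging $P\in\mathcal P$ over sign changes of the coordinates replaces it by its diagonal. This preserves membership in $\mathcal P$ and every $\bar J_d$, and it does not increase $\phi$. So it suffices to consider diagonal $P$.

Such a $P$ corresponds to arbitrary numbers $\phi_l=\frac12\ln(e^{2b_l}+q_l/P_{ll})>b_l$, whose sum is $\phi(P)$. Its errors are
$$\bar J_d(P)=\sum_lq_l\,\frac{e^{2b_ld}\rho(\phi_l,b_l)-1}{e^{2b_l}-1},\qquad \rho(\varphi,a)=\frac{e^{2\varphi}-1}{e^{2\varphi}-e^{2a}}.\tag{25}$$
All summands are positive. The function $\rho$ decreases in $\varphi$ and increases in $a$.

Let $V_j=q_je^{2b_jd_j}/(e^{2b_j}-1)$. As $\mu\to\infty$,
$$q_le^{2b_ld_j}=\exp\{\mu b_j^2-\mu(b_l-b_j)^2+O(1)\}.$$
Hence $V_j\to\infty$, and the displayed quantity is $o(V_j)$ for $l\ne j$.

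*Known delay $d_j$.* Give every mode the rate $(1+\eta)b$. Give mode $j$ the remainder $R_1=\eta R/(1+2\eta)$ in addition. By (12) and (25),
$$\bar J^*_{d_j}(R)\le V_j\big[\rho\big((1+\eta)b+R_1,\,(1+\eta)b\big)+o(1)\big].\tag{26}$$
The same design shows that $\bar D(R)\le\bar J_0^*(R)=O(1)$.

*Unknown delay.* If $\limsup_NJ_0(s;c_N)=\infty$, then (16) holds with $d=0$. Otherwise, Lemma 3(ii) and the averaging above give a diagonal $P$ with $\phi(P)\le\kappa R$. Some mode $j$ has $\phi_j\le\kappa'b$, where $\kappa'=\kappa(1+2\eta)$. Uniformly over the encoders,
$$\limsup_NJ_{d_j}(s;c_N)\ge V_j\big[\rho(\kappa'b,b)-o(1)\big].\tag{27}$$

As $n\to\infty$, the value of $\rho$ in (26) tends to 1, and that in (27) tends to $\kappa'/(\kappa'-1)$. Choose $\eta$ with $\kappa'/(\kappa'-1)>\lambda$. Then take $n$ large, and finally $\mu$ large. Since $\mathrm{Tr}\,P_c$ and $\bar D(R)$ are $o(V_j)$, (16) follows. ∎

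### A.7: The proof of Theorem 4

**(a)** Write $\mathbf d=\mathbf a+(d,\dots,d)$ with $\min_ia_i=0$. There are $(\bar d+1)^L-\bar d^{\,L}$ possible patterns $\mathbf a$. It suffices to construct one scheme for each pattern and run them all.

Fix $\mathbf a$, and let $s^{\mathbf a}(t)$ be the conditional mean of $x(t)$ given $y_i^{t-a_i}$, $i=1,\dots,L$. For $t\ge\bar d$, these data consist of $y^{t-\bar d}$ and a fixed pattern of later measurements. The conditional covariance of $x(t-\bar d)$ given $y^{t-\bar d}$ is always $P_c$. Hence the Kalman filter for the stacked state $(x(t),\dots,x(t-\bar d))$ is in steady state from time $\bar d$.

In particular, $s^{\mathbf a}$ then has a constant error covariance $P_c^{\mathbf a}$. It obeys the recursion in (3), with
$$Q^{\mathbf a}=AP_c^{\mathbf a}A^\top+Q_w-P_c^{\mathbf a}.\tag{28}$$

Take any distributed code for $\mathbf d$. Reveal to the FC the data that define $s^{\mathbf a}(\bar d)$. The codewords sent at the times $t-a_i$ then form an encoder for the later innovations, with the revealed data as part of its seed. Its target is $s^{\mathbf a}(t)-A^{t-\bar d}s^{\mathbf a}(\bar d)$, and its rate is at most $R+o(1)$.

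Lemma 3 uses only (3). It therefore gives
$$E^*_{\mathbf d}(R)\ge\mathrm{Tr}\,P_c^{\mathbf a}+\bar J_d^*(R),$$
where the last term is (12) for the pair $(A,Q^{\mathbf a})$. If the set in (12) is empty, there is nothing to prove for this pattern.

Otherwise, take the matrix $P$ in (14) for this pair. By linearity, $s^{\mathbf a}(t)$ is a sum of $L$ terms, and node $i$ can compute its term at time $t-a_i$. It sends the selected components at that time. They all arrive at time $t+d$, so (4)–(5) apply.

It remains to check that the initial value $s^{\mathbf a}(\bar d)$ is harmless. Suppose that $f\ne0$ satisfies $f^*A=\lambda f^*$, $|\lambda|\ge1$ and $f^*Q^{\mathbf a}f=0$. Then (28) forces $f^*Q_wf=0$, contrary to stabilizability. So the part of $s^{\mathbf a}$ outside the reachable subspace decays exponentially. By the exponential stability in Lemma 4(i), neither this part nor the initial error affects the limiting MSE.

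**(b)** Let $\mathcal A$ be the set of the $M$ vectors of $L$ nonnegative integers with sum $\bar d$. Put $\nu=1/(8\lambda L)$.

*The plant.* Let $\varrho(t)$ be i.i.d. standard Gaussian vectors with entries $z(t)$ and $g_{\mathbf a,i}(t)$, for $\mathbf a\in\mathcal A$ and $i\le L$. Define
$$\tilde g_{\mathbf a,i}=g_{\mathbf a,i}-\frac1L\sum_lg_{\mathbf a,l},\qquad u_{\mathbf a,i}=\frac zL+\sqrt M\,\tilde g_{\mathbf a,i}.$$
For each $\mathbf a$, the $L$ shares $u_{\mathbf a,i}(t)$ sum to $z(t)$. At time $t$, node $i$ measures $u_{\mathbf a,i}(t+a_i)$ for every $\mathbf a$, each with independent noise of variance $\nu$.

This is a plant (1) with nilpotent $A$ and state
$$x(t)=\mathrm{col}\{z(t),\eta\varrho(t),\dots,\eta\varrho(t+\bar d)\}.$$
The initial state affects only the first $\bar d$ steps. For small $\eta$, the components other than $z$ contribute arbitrarily little to the MSE.

*Known delays.* If $\mathbf d=\mathbf a\in\mathcal A$, node $i$ uses only its measurement indexed by $\mathbf a$. The sum of the values that arrive at time $t$ is $z(t)$ plus noise of variance $L\nu$.

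To digitize them, each node rounds its value to a multiple of $\Delta$ and sends the index modulo $2^k$, following the idea of [20]. The FC takes the centered residue of the sum. The true index sum $Z$ satisfies
$$|\Delta Z-z(t)-\text{noise}|\le L\Delta/2.$$
The wrap-around error is at most $2\Delta|Z|\,\mathbf 1\{|Z|\ge2^{k-1}\}$. Thus $\Delta$ and $k$ can be chosen from $L$ and $\nu$ alone so that, for small $\eta$,
$$E^*_{\mathbf a}(R_0)\le2L\nu\quad\text{for all }\mathbf a\in\mathcal A,\qquad R_0=Lk\ln2.\tag{29}$$

*Unknown delays.* The argument is a Bayesian Cramér–Rao bound under a communication constraint, in the spirit of [21]. Fix a node $i$, a vector $\mathbf a\in\mathcal A$, and a time $t$ with $\bar d<t\le N$.

Put $j(\mathbf a)=i$. For each $\mathbf a'\ne\mathbf a$, choose an index $j=j(\mathbf a')$ with $a'_j<a_j$. Under the delays $\mathbf a$, the share $u_{\mathbf a',j}(t)$ is measured too late to influence the estimate $\hat z(t)$. Define
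$$\psi=z(t)+M^{-1/2}\sum_{\mathbf a'\in\mathcal A}\tilde g_{\mathbf a',j(\mathbf a')}(t).$$
Then $\mathrm E\psi^2\le2$, $\mathrm E[\psi z(t)]=1$, and $\mathrm E[\psi\,u_{\mathbf a',l}(t)]=\mathbf 1\{l=j(\mathbf a')\}$.

Let $v$ be the noise in the measurement of $u_{\mathbf a,i}(t)$. The Gaussian variable $\psi-v/\nu$ is uncorrelated with all measurements that can influence $\hat z(t)$, so it is independent of them. Consequently,
$$\mathrm E\big[(z(t)-\hat z(t))(\psi-v/\nu)\big]=1.\tag{30}$$

Let $\mathcal C$ be generated by $x(0)$, the process noise, the other nodes' noises, the seed, and the messages of node $i$ up to time $N$. Both $z(t)-\hat z(t)$ and $\psi$ are $\mathcal C$-measurable, and $\mathrm E[\psi v]=0$. Put $\beta_{\mathbf a,t}=\mathrm E\big[\mathrm E[v\mid\mathcal C]^2\big]/\nu$. Conditioning (30) on $\mathcal C$ and applying the Cauchy–Schwarz inequality gives
$$\mathrm E|z(t)-\hat z(t)|^2\ge\frac1{2+\beta_{\mathbf a,t}/\nu}.\tag{31}$$

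Different pairs $(\mathbf a,t)$ correspond to different noises of node $i$, and these noises are independent. The sum of the $\beta_{\mathbf a,t}$ is bounded as follows.

- In a linear scheme, given the seed, the conditional mean of node $i$'s noise vector is an orthogonal projection of that vector. Its rank is at most the number of components sent. So $\sum\beta_{\mathbf a,t}$ is at most the expected number of components.
- In a distributed code, the expected total length of node $i$'s messages is at least $I(v_i;\mathcal C)$. By independence and the Gaussian maximum-entropy property,
$$I(v_i;\mathcal C)\ge-\tfrac12\sum\ln(1-\beta_{\mathbf a,t})\ge\tfrac12\sum\beta_{\mathbf a,t}.$$

Let $B$ be the number of components per step in the first case, and twice the number of nats per step in the second. Average (31) over $\mathbf a$ and $t$, apply Jensen's inequality, and let $N\to\infty$. Competitiveness and (29) give
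$$2\lambda L\nu\ge\frac1{2+B/(M\nu)}.$$
With $\nu=1/(8\lambda L)$, this is $B\ge M/(4\lambda L)$. ∎
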